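# Estimating Spanning Tree Complexity On Dynamic Streams In Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the complexity of the best tree model of a data set, the weight of its minimum spanning tree, can be tracked under insertions and deletions when only distances between points are available. For a stream of $n$ updates that is fixed in advance, in any metric space of aspect ratio $\Delta$, we maintain a constant-factor estimate with high probability in $\mathrm{polylog}(n\Delta)$ amortized time, counting a distance evaluation as one step. The estimate sums the externalities of a few sampled points, each measured in a small neighborhood. For every fixed approximation factor strictly between 1 and 2, we show that the optimal amortized time is $\sqrt n$, up to $\mathrm{polylog}(n\Delta)$ factors.

## 1. Introduction

Guha et al. (2016) proposed to recognize anomalies by their effect on the complexity of a model of the data. They required this complexity to be computable under insertions and deletions, and their scores to withstand duplicates. Their model, the robust random cut forest, is built from axis-parallel cuts. It therefore needs coordinates, which strings, graphs and other structured records do not come with. This leaves two questions: (1) can the complexity of the *best* tree model be tracked on a dynamic stream from distances alone? and (2) how accurately?

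Suppose that each point is described by its offset from a parent, at a cost equal to their distance. The cheapest such description is the following classical quantity.

**Definition 1** *The tree complexity $W(S)$ of a finite multiset $S$ in a metric space is the weight of its minimum spanning tree. An $\alpha$-approximation is a number in $[W(S),\alpha W(S)]$.*

Duplicates do not change $W$, and a group at distance $g$ from all other points forces an edge of length at least $g$, however many members it has. These features also make $W$ hard to track. A uniform sample can miss the few points that determine it, and a single update can change it by a large factor.

**The model.** The stream starts from the empty set and consists of at most $n$ insertions and deletions. It is *oblivious*, meaning that it is fixed before the algorithm draws its random bits. Every distance $d(x,y)$ between its points is $0$ or lies in $[1,\Delta]$, and can be evaluated in one step. The algorithm knows $n$ and $\Delta$, and may store all points, including deleted ones. We write $S$ for the current multiset and put $\ell=\lceil\log_2(n\Delta)\rceil+2$. The notation $\tilde O$ hides powers of $\ell$.

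To our knowledge, the best previous update time for any constant factor in this model was $\tilde O(n)$, for example by rerunning the estimator of Czumaj & Sohler (2009). Our answer to question (1) reduces this to $\tilde O(1)$.

**Theorem 1 (Sections 2 and 3)** *There is an absolute constant $\alpha$ and an algorithm that, on any oblivious stream in any metric space, with probability at least $1-1/n$, reports an $\alpha$-approximation of $W(S)$ after every update and takes total time $n\cdot\mathrm{polylog}(n\Delta)$.*

The lengths of the optimal traveling salesman tour and Steiner tree are within a factor 2 of $W$, so they too are tracked within a constant. Our proof gives $\alpha=2000$, which we have not optimized.

The restriction to the value is necessary. Producing a tree of weight $O(W)$ takes $\Omega(n^2)$ distance evaluations (Indyk, 1999). Even deciding whether one new point duplicates an old one can take $\Omega(n)$.

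For question (2), we determine the update time for all factors strictly between 1 and 2.

**Theorem 2 (Section 5.1)** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Any algorithm that reports, after each update, a $(2-\varepsilon)$-approximation with probability at least $2/3$ makes $\Omega(n^{3/2}/\log^c n)$ distance evaluations in expectation on some oblivious stream whose distances lie in $\{0,1,2\}$.*

**Theorem 3 (Section 5.2)** *For every $\varepsilon\in(0,1)$ there is an algorithm that, on any oblivious stream in any metric space, with probability at least $1-1/n$, reports a $(1+\varepsilon)$-approximation after every update and takes total time $n^{3/2}\cdot\mathrm{poly}(\log(n\Delta)/\varepsilon)$.*

Theorem 1 rests on an asymmetry. We can afford to compare a sampled old point with every later arrival, but we cannot afford to compare a new point with the whole past. We therefore write the complexity as a sum of externalities that older points impose on newer ones. A sampled point measures its externality only out to the radius at which its neighborhood becomes too crowded to list. The main step is to show that the resulting errors, summed over all distance scales, are $O(W)$.

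Below, "with high probability" means with failure probability at most $2^{-c\ell}$, where $c$ can be made as large as needed by adjusting constants. We use $2^{O(\ell)}$ such events and take a union bound over them.

## 2. Defining Externalities

Let $G_r(A)$ be the graph on $A$ that joins points at distance at most $r$, and let $c_r(A)$ be its number of components. A *$\rho$-piece* is a set of diameter at most $\rho$. A set is *$\rho$-separated* if its points are pairwise more than $\rho$ apart. Balls are closed, and $W$ means $W(S)$.

**Observation 1** *Let $S$ be nonempty.*

*(i) $W=\int_0^\infty (c_r(S)-1)\,dr$.*

*(ii) $S$ can be partitioned into at most $1+2W/\rho$ $\rho$-pieces. Hence a $\rho$-separated subset has at most that many points.*

*(iii) $W(A)\le 2W$ for every $A\subseteq S$.*

Part (i) follows from Kruskal's algorithm. For the others, double the tree to get a closed walk of length $2W$, and either cut it into arcs of length $\rho$ or shortcut it.

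A *scale* is a power of two in $[1/2,\Delta]$. There are at most $\ell$ scales, and $\sum_r$ denotes a sum over them. Since $c_r$ is nonincreasing in $r$ and constant on $[0,1)$, part (i) gives

$$\sum_r r\,(c_r(S)-1)\ge W/2,\qquad \sum_r r\,(c_{r/2}(S)-1)\le 4W. \tag{1}$$

**Definition 2** *Let $\prec$ be a total order on $S$. A **net** at scale $r$ is a set $V_r\subseteq S$ such that every $p\in S$ is within $r/4$ of some $v\in V_r$ with $v\preceq p$. The **adjacent components** of $x\in V_r$ are the components of $G_r(\{v\in V_r:v\prec x\})$ that contain a point within $r$ of $x$. If there are $\kappa_r(x)$ of them, the **externality** of $x$ is $1-\kappa_r(x)$.*

The externality is the change in the number of components when $x$ is added. Thus the externalities sum to $c_r(V_r)$. Mapping each point to a nearest net point shows that $c_r(S)\le c_r(V_r)\le c_{r/2}(S)$. By (1),

$$W/2\;\le\;\sum_r r\Big(\sum_{x\in V_r}(1-\kappa_r(x))-1\Big)\;\le\;4W. \tag{2}$$

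**Example 1 (A Line.)** For $S=\{1,\dots,n\}$ we have $W=n-1$, while $\sum_r r(|V_r|-1)=\Omega(n\log n)$ for any nets. Counting net points therefore loses a logarithmic factor, and some information about connectivity is needed.

**Limited Horizons.** Computing $\kappa_r(x)$ may require following long paths, so we replace it by a local quantity. Let $\lambda=\Theta(\ell)$ be the integer fixed in Lemma 3. Let $H$ be the least power of two with $H\ge\ell$, and set

$$\rho_r=r/\lambda,\qquad L=84H\lambda\ell^2 .$$

At scale $r$, a ball is *crowded* if its intersection with $S$ is not a union of $L$ $(\rho_r/2)$-pieces.

**Definition 3** *A **horizon** for $x\in V_r$ is a radius $h\in\{r,2r,4r,\dots,Hr\}$ such that either $h=Hr$ or $\mathrm{Ball}(x,2h)$ is crowded. Given a horizon, define $\hat\kappa_r(x)$ as follows.*

*(a) Suppose $h\ge 2r$. An adjacent component is **short** if it lies in $\mathrm{Ball}(x,h-r)$, and **long** otherwise. Then $\hat\kappa_r(x)$ is the number of short components, plus 1 if there is a long one.*

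*(b) Suppose $h=r$. All adjacent components are called long. Then $\hat\kappa_r(x)=1$ if some $p\in S$ with $p\prec x$ is within $r/2$ of $x$, and $\hat\kappa_r(x)=0$ otherwise.*

In case (a), $\hat\kappa_r(x)$ is determined by the net points in $\mathrm{Ball}(x,h)$ that precede $x$. In both cases $\hat\kappa_r(x)\le\kappa_r(x)$. For (b), this is because such a point $p$ yields a net point $v\prec x$ within $3r/4$ of $x$.

**Lemma 1** *For any order, nets and horizons, the quantity*

$$E=\sum_r r\Big(\sum_{x\in V_r}(1-\hat\kappa_r(x))-1\Big)$$

*satisfies $W/2\le E\le 464\,W$.*

*Proof.* By (2), it suffices to show that $\sum_r r\sum_x(\kappa_r(x)-\hat\kappa_r(x))\le 460W$. If $\mathrm{diam}(S)\le r/2$, then $\hat\kappa_r=\kappa_r$. We consider only the other scales, so $W>r/2$.

For $D\in\{1,2,4,\dots,H\}$, let $X_{r,D}$ be the set of points of $V_r$ with horizon $Dr$. Let $e_{r,D}$ be the sum of $\kappa_r-\hat\kappa_r$ over $X_{r,D}$.

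*Step 1: errors yield separated points.* We find an $(r/2)$-separated set $Y_{r,D}\subseteq S$, each of whose points is within $Dr$ of $X_{r,D}$, with

$$e_{r,D}\le 2|Y_{r,D}|/D. \tag{3}$$

Let $Z$ be the set of net points within $Dr$ of $X_{r,D}$. Build $G_r(Z)$ by adding its vertices in the order $\prec$. Call a component *big* if its diameter is at least $(D-2)r$. The number of big components increases only at a *birth*, when a vertex adjacent to no big component creates one. Let $\beta$ be the number of births.

For $x\in X_{r,D}$, let $g(x)$ be the number of its long components minus one, or zero if it has none. If $D\ge2$, each long component contains a path from a neighbor of $x$ to a first point outside $\mathrm{Ball}(x,(D-1)r)$. This path lies in $Z$, and its ends are more than $(D-2)r$ apart. If $D=1$, use the neighbor alone. In either case, distinct long components yield distinct big components, which are merged when $x$ is added. Hence $\sum_x g(x)\le\beta$.

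Record each newborn component as it stands at its birth. At that moment it is a full component, and every set recorded earlier lies in another component. The recorded sets are therefore more than $r$ apart from one another.

If $D\ge 2$, each recorded set contains $D/2$ points that are $r$-separated. Indeed, let $a$ be an end of a diametral pair. The set is connected by steps of length at most $r$, so for each $j=0,\dots,D/2-1$ it has a point whose distance from $a$ lies in $((2j-1)r,\,2jr]$. Let $Y_{r,D}$ consist of these $\beta D/2$ points. Since $\kappa_r-\hat\kappa_r=g$, we obtain (3).

If $D=1$, then $\kappa_r-\hat\kappa_r\le g+\mathbf 1[\hat\kappa_r=0]$. The points of $X_{r,1}$ with $\hat\kappa_r=0$ form an $(r/2)$-separated set. One point from each recorded set gives a second such set, of size $\beta$. The larger of the two satisfies (3).

*Step 2: the largest horizon.* By Observation 1(ii), $|Y_{r,H}|\le 1+4W/r\le 6W/r$. Hence

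$$\sum_r r\,e_{r,H}\le 12W\ell/H\le 12W.$$

*Step 3: crowded regions are small.* Fix $D<H$. Choose a maximal $5Dr$-separated subset of $X_{r,D}$. The balls of radius $2Dr$ around its points are crowded.

Partition $S$ into at most $1+4\lambda W/r\le 6\lambda W/r$ $(\rho_r/2)$-pieces. Each of these balls meets more than $L$ pieces, and no piece meets two of them. So at most $6\lambda W/(rL)$ points were chosen.

Embed $S$ isometrically in $\ell_\infty^{|S|}$, and take all further balls in that space. Let $\mathcal F_r$ be the family of balls of radius $7Dr$ around the chosen points. Their union contains $\mathrm{Ball}(y,r/8)$ for every $y\in Y_{r,D}$. Their diameters sum to at most

$$14Dr\cdot\frac{6\lambda W}{rL}\le \frac{W}{\ell^2}. \tag{4}$$

*Step 4: charging to disjoint parts of the tree.* Draw the edges of a minimum spanning tree as segments, and let $\mu$ be arc length on them. Its total mass is $W$. Divide the scales into $\log_2(64D)$ classes, so that two scales in one class differ by a factor of at least $64D$.

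Fix a class. For $r$ in it, call a ball *finer* if it belongs to $\mathcal F_{r'}$ for some $r'<r$ in the class. Define

$$\Omega_r=\bigcup_{y\in Y_{r,D}}\mathrm{Ball}(y,r/8)\;\setminus\;\bigcup\{\text{finer balls}\}.$$

The sets $\Omega_r$ in one class are disjoint, because $\Omega_{r'}\subseteq\bigcup\mathcal F_{r'}$.

A finer ball has diameter at most $14r/64<r/4$, so it meets at most one of the disjoint balls $\mathrm{Ball}(y,r/8)$. The tree joins each $y$ to a point at distance more than $r/4$. Thus the 1-Lipschitz function $d(y,\cdot)$ takes every value in $[0,r/8]$ on the tree. Its values on a finer ball lie in an interval no longer than that ball's diameter. Summing over $y$ and applying (4) to at most $\ell$ finer scales gives

$$\mu(\Omega_r)\ge r|Y_{r,D}|/8-W/\ell .$$

Since $\sum\mu(\Omega_r)\le W$, the sum of $r|Y_{r,D}|$ over the class is at most $16W$. By (3),

$$\sum_{D<H}\sum_r r\,e_{r,D}\le 32W\sum_{j\ge0}\frac{6+j}{2^j}=448W .$$

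Adding Step 2 completes the proof. ∎

## 3. Estimator Maintenance on a Stream

We estimate $E$ by sampling its terms. The nets are never constructed in full.

### 3.1. Deletion of Points

A *block* $B$ of *capacity* $b\le n$ is a set of at most $b$ points that undergoes only deletions. The first tool waits until a shrinking set can be covered cheaply.

---
**Algorithm 1** Cover$(A,K,\rho)$.

1. Set $U=A$. Whenever a point leaves $A$, remove it from $U$.
2. Let $u=|U|$. Draw $\Theta(K\ell)$ *centers* uniformly from $U$, with replacement. Assign each point of $U$ within $\rho$ of a center to one such center, and remove it from $U$.
3. Wait until $|U|\le u/2$, and return to Step 2. As soon as $U$ is empty, stop and declare the cover *closed*.
---

**Lemma 2** *Suppose $|A|\le b$ and points leave $A$ in an order independent of the coins of Algorithm 1. Then it uses $O(K\ell^2)$ centers and $O(K\ell b)$ total time. With high probability, it is closed whenever $A$ is a union of $K$ $\rho$-pieces.*

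*Proof.* The value $u$ at least halves between executions of Step 2, which gives both resource bounds.

Consider the first time at which $A$ is a union of $K$ pieces, and fix those pieces. In each execution of Step 2 up to that time, a piece with more than $u/(2K)$ points in $U$ receives a center with high probability. It is then removed from $U$ entirely. At the time in question, $U$ lies in the union of the pieces, so $|U|\le u/2$ after every execution. Step 3 cannot wait, and the cover closes. ∎

Give the points of $B$ independent uniform *ranks* in $[0,1]$. A surviving point is a *seed* at scale $r$ if no surviving point of $B$ with smaller rank is within $\rho_r$ of it. The seeds are $\rho_r$-separated, and a seed remains one until it is deleted.

To *watch* a point $p$ at scale $r$, scan the block in rank order and stop at the first survivor within $\rho_r$ of $p$. When that survivor is deleted, resume the scan. The point $p$ is a seed exactly when the scan rests at $p$ itself.

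**Lemma 3** *For a suitable $\lambda=\Theta(\ell)$, the following hold with high probability at every scale $r$.*

*(i) At all times, every $p\in B$ is within $r/4$ of a seed whose rank is at most that of $p$.*

*(ii) Watching all points of any $\rho_r$-piece costs $O(b\ell^2)$ in total.*

*(iii) In a $\rho_r$-piece fixed in advance, only $O(\ell)$ points ever become seeds.*

*Proof.* (i) Fix a time. Starting at $p$, move repeatedly to the point of least rank within $\rho_r$, until a seed is reached. Reveal ranks only as they are needed.

If the current rank is $u$, all revealed ranks are at least $u$. The minimum of the newly revealed ranks, if there are any, has a nonincreasing density. It therefore lies in $(u/2,u)$ with probability at most $1/2$. So each step ends the walk or halves the rank with probability at least $1/2$. With high probability all ranks exceed $2^{-O(\ell)}$, and the walk has $O(\ell)$ steps. Choose $\lambda$ to be at least four times this bound.

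(ii) Order the points by deletion time, placing those never deleted last. Let $k(p)$ count the points within $\rho_r$ of $p$ that come no earlier than $p$. This set of points is determined by the stream. With high probability one of them is among the first $O(b\ell/k(p))$ points in rank order, and the scan for $p$ never passes it. In any piece, the $j$-th point from the end of the deletion order has $k(p)\ge j$. Sum the harmonic series.

(iii) The $j$-th point from the end can become a seed only if it has the least rank among the last $j$ points of the piece. These events are independent and have probabilities $1/j$. A Chernoff bound applies. ∎

We can now sample seeds by watching a random subset of the block. The right sampling rate depends on $W(B)$, which the sample itself estimates well enough. Given $F\ge1$ and $\gamma\in(0,1)$, put

$$\delta=\gamma/(32\lambda\ell),\qquad s=\Theta(F^2\lambda\ell/\delta^2).$$

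---
**Algorithm 2** SampleSeeds$(B,F,\gamma)$.

1. Set $\Gamma=n\Delta$.
2. Start an *epoch*. For each scale $r$, sample every point of $B$ independently with probability $q_r=\min\{1,sr/\Gamma\}$, and watch the sampled points.
3. Maintain $\hat\Psi=\sum_r r(\hat N_r-1)$, where $\hat N_r$ is the number of sampled seeds at scale $r$ divided by $q_r$.
4. Whenever $\Gamma>1$ and $\hat\Psi\le\Gamma/8$, discard the samples, halve $\Gamma$, and return to Step 2. Stop when $B$ is empty.
---

**Lemma 4** *With high probability, Algorithm 2 takes total time $b\cdot\mathrm{poly}(\ell F/\gamma)$ and produces $\mathrm{poly}(\ell F/\gamma)$ sampled seeds over the life of the block. Suppose that at each time and scale the seeds carry values $f(x)\in[-F,F]$ that do not depend on the samples of the current epoch. Then with high probability, after every update,*

$$r\,\Big|\frac1{q_r}\sum_{\text{sampled seeds}}f(x)-\sum_{\text{seeds}}f(x)\Big|\le\gamma\,W(B). \tag{5}$$

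*Proof.* Let $t_\Gamma$ be the first time at which $W(B)\le\Gamma$. For each scale, fix a partition of $B$ at that time into at most $1+2\lambda\Gamma/r$ $\rho_r$-pieces. These objects depend only on the stream. We show inductively that the epoch with parameter $\Gamma$ starts no earlier than $t_\Gamma$. This holds for the first epoch.

Consider such an epoch. If $q_r=1$, the left side of (5) is zero. Otherwise $r<\Gamma$, and there are at most $3\lambda\Gamma/r$ seeds, since each piece holds at most one. After multiplication by $r$, the estimator is a sum of independent terms of size at most $F\Gamma/s$, with total variance at most $3\lambda F^2\Gamma^2/s$. By Bernstein's inequality, the left side of (5) is at most $\delta\Gamma$ with high probability. We apply this at all later times, as if the epoch never ended, so its stopping rule causes no dependence.

Let $N_r$ be the number of seeds and $\Psi=\sum_r r(N_r-1)$. Taking $f=1$ gives $|\hat\Psi-\Psi|\le\ell\delta\Gamma\le\Gamma/16$. Lemma 3(i) gives $N_r\ge c_r(B)$. Hence (1) and Observation 1(ii) yield

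$$W(B)/2\le\Psi\le2\lambda\ell\,W(B).$$

When the epoch ends, $W(B)\le 3\Gamma/8$, which completes the induction. While it continues with $\Gamma>1$, we have $\Psi>\Gamma/16$. Then $\Gamma<32\lambda\ell W(B)$, and (5) follows. If $\Gamma\le1$, every $q_r$ equals 1.

There are at most $\ell$ epochs. In each epoch and scale, $q_r$ times the number of pieces is at most $1+2\lambda s$. By Lemma 3, the expected cost of watching is $O(\lambda s\,b\ell^2)$, and the expected number of sampled points that ever become seeds is $O(\lambda s\ell)$. Watching one point costs $O(b)$, so Chernoff bounds give both claims with high probability. ∎

### 3.2. Insertion of Points

We organize insertions by a binary counter (Bentley & Saxe, 1980). After $t$ insertions there is one block of capacity $2^j$ for each bit $j$ set in $t$. It holds the survivors among $2^j$ consecutive insertions, and smaller capacities hold newer points. Each insertion creates one block, with fresh randomness, and destroys the blocks that it absorbs. The standard accounting gives three facts.

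- At most $\ell$ blocks exist at a time.
- All blocks ever created have total capacity at most $n\ell$.
- During the life of a block of capacity $b$, the blocks newer than it have total capacity at most $b\ell$.

Let $\prec$ place **newer blocks first**, and order each block by increasing rank. Let $V_r$ be the set of seeds of all blocks. By Lemma 3(i), it is a net. The externality of a seed now involves only its own block and newer ones, and by the third fact we can afford to examine them all.

---
**Algorithm 3** TrackSeed$(x,r)$.

1. For $x$'s block and every newer block $B'$, present or future, and for each $h\in\{2r,4r,\dots,Hr\}$, run Cover$(B'\cap\mathrm{Ball}(x,h),\,L,\,\rho_r/2)$.
2. When a cover closes, watch all remaining points of its set at scale $r$.
3. Maintain the number of points $p\prec x$ within $r/2$ of $x$.
4. After each update, take as horizon the largest $h$ whose covers are closed in all these blocks that currently exist. If there is none, take $h=r$. Compute $\hat\kappa_r(x)$.
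---

**Lemma 5** *With high probability, Algorithm 3 chooses valid horizons, and $|1-\hat\kappa_r(x)|\le F$ for some $F=O(L\ell^3)$. For a seed in a block of capacity $b$, it takes $\tilde O(b)$ total time plus $\tilde O(1)$ time per update.*

*Proof.* If $h<Hr$, some cover for radius $2h$ is not closed. By Lemma 2, $\mathrm{Ball}(x,2h)$ is crowded, as Definition 3 requires.

A closed cover partitions its set into $O(L\ell^2)$ $\rho_r$-pieces. By Lemma 3(ii), watching them costs $\tilde O(b')$ in a block of capacity $b'$. Each piece holds at most one seed at a time. So if $h\ge2r$, we hold a list of $O(L\ell^3)$ seeds that includes every net point of $\mathrm{Ball}(x,h)$ preceding $x$. This list determines $\hat\kappa_r(x)$ in $\tilde O(1)$ time and bounds its value. If $h=r$, the counter in Step 3 determines it.

Steps 1–3 cost $\tilde O(b')$ for each block examined, and the capacities of these blocks sum to at most $b(\ell+1)$. ∎

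*Proof of Theorem 1.* Run Algorithm 2 in each block, with $F$ from Lemma 5 and $\gamma=1/(8\ell^2)$. Run Algorithm 3 for each sampled seed until it is deleted, its epoch ends, or its block is destroyed. Let $\hat E$ be the expression $E$ with its inner sum restricted to sampled seeds, each weighted by the inverse of its sampling rate. Report $4\hat E$, or $0$ if $S$ is empty.

For the analysis, imagine running Algorithm 3 with independent coins for *every* seed, starting when it is first a seed in the current epoch. This defines valid horizons, and hence a value $E$. It also defines values $f=1-\hat\kappa_r$ that do not depend on the current samples. Lemma 4 and Observation 1(iii) give

$$|\hat E-E|\le \ell^2\cdot\gamma\cdot 2W=W/4 .$$

By Lemma 1, $W\le4\hat E\le 2000W$.

Each block tracks $\tilde O(1)$ seeds during its life. By Lemmas 4 and 5, a block of capacity $b$ costs $\tilde O(b)$, plus $\tilde O(1)$ for each update during its life. The total is $\tilde O(n)$. ∎

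## 4. Sublinear Estimation and Other Related Work

### 4.1. Sublinear Estimation

Estimating $W$ through component counts is due to Chazelle et al. (2005). The closest predecessor of our work is Czumaj & Sohler (2009), who give a $(1+\varepsilon)$-approximation for a static metric in $n\cdot\mathrm{poly}(\log n/\varepsilon)$ time. We borrow their principle that points in heavy clusters can be dismissed quickly. Peng et al. (2025) extend these static methods to single-linkage costs.

Henzinger & Peng (2020) maintain the spanning forest weight of a graph under *edge* updates, partly by periodic recomputation, which we also use in Section 5.2. An edge update changes a component count by at most one, whereas a point update can change it by $|S|-2$.

### 4.2. Other Related Work

When coordinates are available, grids give a $(1+\varepsilon)$-approximation on dynamic streams at a cost exponential in the dimension (Frahling et al., 2005). In high dimensions, Chen et al. (2022) obtain a nearly logarithmic factor in polylogarithmic space. Chen et al. (2023) obtain a constant factor in $n^\varepsilon$ space, using bounded-depth search to avoid the loss in Example 1. Dynamic tree embeddings also give logarithmic or nearly logarithmic factors (Jayaram et al., 2024; Goranci et al., 2025). All of these partition the ambient space, as random cut forests do. In general metrics, Bateni et al. (2023) maintain $k$-center solutions in time nearly linear in $k$. Minimal graphs were used for anomaly detection by Hero (2006).

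Several of our tools are classical. Seeds are one round of Luby's (1986) algorithm. Algorithm 1 adapts successive sampling (Mettu & Plaxton, 2004) to deletions. Sampling from each block and correcting for overlap follows Karp et al. (1989). The lower bound uses the moment matching developed for support size estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019).

## 5. Approximation Factors Below Two

### 5.1. The Lower Bound

We hide a few rare points among many duplicates, and then insert batches of new points. In each batch, either almost all new points are close to a rare point or almost none are. Telling the cases apart requires finding many rare points. Put $\eta=\varepsilon/20$ and $\theta=2\ln(1/\eta)$.

**Lemma 6** *There is an integer $a=a(\eta)$ with the following property. For each $t\geq 2$, put $\Lambda=\theta t^{2a}$. There are distributions $\nu_0,\nu_1$ on $[0,\Lambda]$, with equal moments of every order below $t$, such that $\nu_0(\{0\})\ge1-\eta$ and $\nu_1([\theta,\Lambda])=1$.*

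*Proof.* Let $z_j=\theta j^{2a}$ for $j=1,\dots,t$. For every polynomial $P$ of degree below $t$, interpolation gives $P(0)=\sum_j w_jP(z_j)$, where

$$w_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}$$

has sign $(-1)^{j-1}$. We have $|i^{2a}-j^{2a}|\ge|i^2-j^2|\max(i,j)^{2a-2}$, and

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le2 .$$

Keeping the extra factor that comes from $i=1$ gives $|w_j|\le2j^{2-2a}$ for $j\ge2$. Choose $a$ so that $\sum_{j\ge2}2j^{2-2a}\le\eta$.

Let $\nu_0$ put mass 1 at $0$ and mass $|w_j|$ at $z_j$ for even $j$. Let $\nu_1$ put mass $|w_j|$ at $z_j$ for odd $j$. By the interpolation identity, they have equal moments of orders $0,\dots,t-1$. Divide both by their common mass, which is at most $1+\eta$. ∎

*Proof of Theorem 2.* Let $N=\lfloor n/3\rfloor$ be large, and put

$$k=\lfloor\sqrt N\rfloor,\qquad p=k/N,\qquad m=\lceil k/\eta\rceil,\qquad R=\lfloor N/m\rfloor .$$

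Apply Lemma 6 with $t=\lceil\log_2N\rceil$, so that $\Lambda$ is polylogarithmic in $N$.

**The stream.** Insert $N$ *old* points. Each is independently *rare* with probability $p$. Otherwise it is a copy of one of $k$ fixed sites, chosen uniformly. Then run $R$ rounds, each of which inserts $m$ *new* points and then deletes them.

Round $i$ has an independent fair bit $\xi_i$. Each of its points $v$ independently draws $z_v\sim\nu_{\xi_i}$. For every old point $u$ it then draws an independent bit $A_{uv}$ with mean $z_v/k$.

Copies of the same site are at distance 0. If $u$ is rare and $A_{uv}=1$, then $d(u,v)=1$. All other distances are 2. The triangle inequality holds, and the stream has at most $n$ updates.

**The gap.** Consider the moment when all points of round $i$ are present. Call a new point *isolated* if nothing is at distance 1 from it. The following statements hold with probability $1-o(1)$.

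- The number of rare points is between $k/2$ and $2k$.
- If $\xi_i=0$, at least $(1-2\eta)m$ new points are isolated. Root the spanning tree at an old point. Each isolated point has a parent edge of length 2, so $W\ge(2-4\eta)m$.
- If $\xi_i=1$, each new point is isolated with probability at most $e^{-\theta/2}=\eta$, so at most $2\eta m$ are. Then $W\le 6k+m+2\eta m\le(1+8\eta)m$.

Since $(2-\varepsilon)(1+8\eta)<2-4\eta$, the algorithm's report determines $\xi_i$ with probability at least $2/3-o(1)$.

**Rare points are hard to find.** Let $Q$ be the expected number of distance queries on this random stream. We may assume that no query is repeated. Condition on a history in which an old point $u$ has been compared with at most $k/2$ old points and has not appeared in an answer 1. We claim that

$$\Pr[u\text{ is rare}]\le4p,\qquad \Pr[u\text{ is rare and }A_{uv}=1]\le4p\Lambda/k \tag{6}$$

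for every new point $v$ not yet compared with $u$.

If $u$ has appeared in an answer 0, it is not rare. Otherwise all answers involving $u$ are 2. Fix all randomness except the type of $u$ and its bits, consistently with the other answers. At least half of the sites are consistent choices for $u$, so the history has probability at least $(1-p)/2\ge1/4$. The two events in (6) have prior probabilities at most $p$ and $p\Lambda/k$. This proves the claim.

Call $u$ a *suspect* once it has been compared with $\lfloor k/2\rfloor$ old points or has appeared in an answer 1. In expectation at most $5Q/k$ points become suspects in the first way. By (6), the expected number of rare suspects is at most

$$4p\cdot 5Q/k+Q\cdot4p\Lambda/k=O(\Lambda Q/N).$$

Choose a round $i$ whose points are compared with old points at most $Q/R$ times in expectation. By (6), the expected number of these comparisons that involve a rare point not yet suspect is at most $4pQ/R=O(Q/(\eta N))$.

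Let $M$ be the largest number of rare points with which any one point of round $i$ is compared. The last two bounds give $\mathbb E M=O(\Lambda Q/(\eta N))$. Put $T=\lfloor k/(4\Lambda)\rfloor$. If $Q\le c'\eta N^{3/2}/\Lambda^2$ for a small enough constant $c'$, then $\Pr[M>T]\le1/10$.

**A few rare points do not help.** Draw $z\sim\nu_\xi$, and then $T$ independent bits with mean $z/k$. Given $z$, the probability of each bit string is a polynomial in $z/k$. Over all strings, the absolute values of the coefficients of degree $j$ sum to $\binom Tj2^j$. The moments below order $t$ agree. So the laws of the string under $\xi=0$ and $\xi=1$ have total variation distance at most

$$\sum_{j\ge t}(2T\Lambda/k)^j\le2^{1-t}.$$

For $m$ independent strings, the distance is at most $m2^{1-t}=o(1)$.

Given $m$ such strings, we can simulate the algorithm with $\xi_i=\xi$. Generate the old points and the other rounds directly. When a point of round $i$ is compared with a rare point, use the next bit of its string, and abort if there is none. The simulation is faithful unless $M>T$.

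The algorithm therefore determines $\xi_i$ with probability at most $1/2+1/10+o(1)$, a contradiction. Hence $Q=\Omega(\eta N^{3/2}/\Lambda^2)$, and some stream in the support attains this expectation. ∎

### 5.2. The Matching Algorithm

*Proof of Theorem 3.* We may assume $1/n\le\varepsilon\le1/10$, since for smaller $\varepsilon$ exact recomputation meets the time bound. Use the thresholds $r=\varepsilon(1+\varepsilon)^j\le\Delta$ for $j\ge0$. Their number is $J=O(\ell/\varepsilon)$. For each we maintain $\hat c_r$ with

$$c_{(1+\varepsilon)r}(S)-O\Big(\frac W{Jr}\Big)\le\hat c_r\le c_{(1-\varepsilon)r}(S)+O\Big(\frac W{Jr}\Big). \tag{7}$$

By Observation 1(i), the sum of $\varepsilon r(\hat c_r-1)$ over the thresholds is $(1\pm O(\varepsilon))W$. Here the interval $[0,2\varepsilon]$ contributes at most $2\varepsilon W$ to the integral. Rescaling the output and $\varepsilon$ then proves the theorem.

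Fix a threshold $r$ and put $\sigma=\varepsilon r/2$. A center of Algorithm 1 is *live* while some point assigned to it remains in its set $A$. We run two estimators.

**Few pieces.** In every block $B$ of the binary counter, run Cover$(B,K_1,\sigma)$ with $K_1=\lceil1+4J\sqrt n/\varepsilon\rceil$. Maintain the number of components of $G_r$ on all live centers. For this we use the algorithm of Holm et al. (2001), which maintains a spanning forest of a $v$-vertex graph in $O(\log^2v)$ amortized time per edge update.

At most $n\ell$ distinct centers are created over all blocks, and $O(K_1\ell^3)$ are live at a time. The total time is thus $n^{3/2}\mathrm{poly}(\ell/\varepsilon)$.

If all covers are closed, every point is within $\sigma$ of its center. The count then lies between $c_{r+2\sigma}(S)$ and $c_{r-2\sigma}(S)$, and we use it as $\hat c_r$. Otherwise Lemma 2 and Observation 1(ii) give $1+2W/\sigma>K_1$, so

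$$\sqrt n<W/(Jr), \tag{8}$$

and we use the second estimator.

**Many pieces.** Every $\lceil\sqrt n\rceil$ updates, put all current points in one new block $B$ of capacity $n$. Run Algorithm 2 on it with $F=1$ and $\gamma=1/J$. Points inserted since then are *fresh*, and there are at most $\sqrt n$ of them. Use the seeds at the largest scale not exceeding $\max\{r,1/2\}$. The point of least rank in each component of $G_r(B)$ is such a seed.

Put $K=\lceil J/\varepsilon\rceil$. For a seed $x$, let $A_0=\{x\}$. For $j=0,\dots,2K$, run Cover$(A_j,K,\sigma)$. When it closes, define $A_{j+1}$ to be the set of survivors of $B$ within $r+\sigma$ of one of its live centers.

The set $A_{j+1}$ only shrinks, in an order independent of the next cover's coins. It contains every survivor within $r$ of $A_j$, and each of its points is within $(1+\varepsilon)r$ of $A_j$.

*Accept* $x$ if all these covers are closed, $x$ has the least rank in $A_{2K}$, and no fresh point is within $r+\sigma$ of a live center of the last cover.

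We first bound the number of accepted seeds from below. Suppose a component of $G_{(1+\varepsilon)r}(S)$ has no fresh point and is a union of $K$ $\sigma$-pieces. Its point of least rank is a seed whose sets $A_j$ all stay inside the component, so that seed is accepted. At most $\sqrt n$ components have a fresh point. By Observation 1(ii), at most $2W/(\sigma K)\le4W/(Jr)$ components need more than $K$ pieces. With (8), this gives the lower bound in (7).

For the upper bound, $A_{2K}$ contains all points within $2K$ hops of $x$ in $G_r(B)$. Accepted seeds are therefore more than $2K$ hops apart. There are two kinds.

- The component of $x$ in $G_r(B)$ lies within $2K$ hops of $x$. No fresh point is adjacent to it, so it is a component of $G_r(S)$, and $x$ is its point of least rank. There are at most $c_r(S)$ such seeds.
- Some shortest path from $x$ has more than $2K$ hops. Take its vertices at even hop counts below $K$. Over all such $x$, these vertices form an $r$-separated set, with at least $K/2$ vertices for each $x$. If such an $x$ exists then $W>r$, so by Observation 1(ii) there are at most $6W/(Kr)$ such seeds.

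The number of accepted seeds thus satisfies (7). We run the test only for sampled seeds. As in the proof of Theorem 1, Lemma 4 estimates this number with error $O(W/(Jr))$.

Each test uses $\mathrm{poly}(\ell/\varepsilon)$ centers, and each center is compared once with every point of $B$ and every fresh point. Counters then maintain the live centers, the sets $A_j$ and the acceptance conditions in $O(n)$ total time per center. Each of the $O(\sqrt n)$ blocks therefore costs $n\cdot\mathrm{poly}(\ell/\varepsilon)$, as required. ∎

## 6. Conclusions and Future Work

On oblivious dynamic streams, the complexity of the best tree model can be tracked within a constant factor from distances alone, in amortized time polylogarithmic in the stream length and aspect ratio. Every fixed factor strictly between 1 and 2 costs $\sqrt n$ per update, up to such factors.

These results are asymptotic. The constant and the powers of $\ell$ are large, and the algorithms store the data. They estimate total complexity and do not assign a score to each arriving point.

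The best factor attainable in polylogarithmic time lies between 2 and the constant of Theorem 1, and we do not know its value. We have also not addressed worst-case update time or streams that react to the reported estimates. For changepoint detection, a natural next step is to track the cost of describing one window of the stream when the points of another are given for free.
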